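# Sharp Phase Transitions in Active Multi-distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active multi-distribution learning, a learner queries labels from $k$ distributions. It seeks a classifier whose largest error on them is within $\varepsilon$ of the best value $\nu$ attainable in a hypothesis class. Zhang and Zhou (2025) showed that the number of labels can be logarithmic in $1/\varepsilon$ when $\varepsilon\ge100\nu$, whereas proper learners need $\Omega(k\nu/\varepsilon^2)$ labels when $\varepsilon\le\nu/8$. They conjectured that this lower bound extends to improper learners.

We show that there are two phase transitions, and we locate both exactly. For every infinite class with finite star number, the dependence on $1/\nu$ drops from linear to polylogarithmic at $\varepsilon=(1-1/k)\nu$. In the worst case over such classes, the dependence on $k$ drops from linear to polylogarithmic at $\varepsilon=3\nu$. When the distributions share one conditional law of the label, the first transition disappears and the second moves to $\varepsilon=2\nu$. The conjecture therefore holds in general and fails for shared labels. We also determine minimax rates in terms of the star number $s$ at low noise. For shared labels the rate is $\widetilde\Theta\big(s(1+k\nu/\varepsilon+k\nu^2/\varepsilon^2)\big)$ until $\varepsilon$ reaches roughly $s\nu$, and $\widetilde\Theta(s)$ beyond.

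## 1 Introduction

Multi-distribution learning (MDL) asks for one classifier that does well on each of $k$ distributions (Blum et al., 2017; Haghtalab et al., 2022). The benchmark is $\nu$, the smallest worst-case error in a class $\mathcal H$, and the learner may exceed it by $\varepsilon$. For VC dimension $d$, passive learners need $\widetilde\Theta((d+k)/\varepsilon^2)$ examples (Zhang et al., 2024; Peng, 2024). Learning the distributions together is thus much cheaper than learning them one at a time.

An active learner pays only for labels. On one distribution, if $\mathcal H$ has finite star number $s$, then $\mathrm{polylog}(1/\varepsilon)$ labels suffice at every fixed ratio $\varepsilon/\nu$ (Hanneke and Yang, 2015). With several distributions the ratio matters. Rittler and Chaudhuri (2023) observed that the learner may have to query points on which all hypotheses agree, because the noise there decides which distribution is worst.

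Zhang and Zhou (2025) turned this observation into a lower bound of $\Omega(k\nu/\varepsilon^2)$ for proper learners when $\varepsilon\le\nu/8$. They also gave upper bounds of $\widetilde O(s(d+k))$ when $\varepsilon\ge100\nu$, and $\widetilde O(s)$ when $\varepsilon\ge100(d+k)\nu$. They called the contrast a phase transition, conjectured that the lower bound extends to improper learners, and asked for sharp bounds in $s$ between the realizable and noisy cases. This leaves the following questions.

> *At which ratio $\varepsilon/\nu$ do the exponential savings of active learning begin? At which ratio can they be combined with the savings from learning many distributions together?*

### 1.1 Our Contributions

We answer both questions for arbitrary learners, in two models. With *separate labels*, each distribution has its own conditional law of the label. With *shared labels*, the distributions differ only in their marginals, as when they are subpopulations labeled by one annotator.

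1. **The transition in $\nu$.** With separate labels, exponential savings begin exactly at $\varepsilon=(1-1/k)\nu$. The threshold is the same for every infinite class with finite star number (Theorems 2 and 6).

2. **Shared labels remove this transition.** For any class, $k$ separately learned classifiers can be merged with $\widetilde O(k(1+\nu^2/\varepsilon^2))$ labels (Theorem 3). The hard instances of Zhang and Zhou have shared labels, so on them improper learners save a factor of about $1/\nu$.

3. **A second transition, in $k$.** Every class with finite star number can be learned with $\mathrm{polylog}(k/\varepsilon)$ labels at any fixed ratio $\varepsilon/\nu>3$. At any smaller ratio, some such class needs $\Omega(k)$ labels. With shared labels the threshold is $2$ (Theorems 5 and 7).

4. **Minimax rates.** For $\nu\le1/(2s)$ we determine the worst-case label complexity in terms of $s$, up to logarithmic factors and away from the transition points (Theorem 9). When $\varepsilon$ is comparable to $\nu$ and $s\gg\log k$, every learner needs $\widetilde\Omega(ks)$ labels, even for a class of logarithmic VC dimension. This is the worst-case cost of $k$ unrelated problems.

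| $\varepsilon/\nu$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,\infty)$ |
|---|---|---|---|---|
| Separate labels | $k/\nu$ | $k$ | $k$ | $1$ |
| Shared labels | $k$ | $k$ | $1$ | $1$ |

*Table 1: Label complexity for large $k$ and small $\nu$, up to polylogarithmic factors, with the class and the ratio fixed. Each entry is an upper bound for every class with finite star number. Each is a lower bound for some such class, at a small constant failure probability.*

## 2 Related Work

**Multi-Distribution Learning.** The closest work is Zhang and Zhou (2025). Our proof of Theorem 6 develops their idea of hiding extra noise in the agreement region of one distribution. Rittler and Chaudhuri (2023) gave a 3-approximation that runs an active learner on every distribution. Theorem 2 improves the factor to the optimal $2-1/k$.

Shared labels are also assumed in multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) and in the derandomization of Larsen et al. (2024). Our merging procedure gives a multi-group guarantee by an approachability argument (Blackwell, 1956). For passive MDL with bounded noise, Hanashiro et al. (2026) show that a learner must either test every distribution or learn each one separately. Theorem 8(b) is an active counterpart of that dichotomy.

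**Active Learning.** Hanneke and Yang (2015) introduced the star number. They showed that if it is infinite, then $\Omega(1/\varepsilon)$ labels are needed even for one noiseless distribution. Hanneke (2025) showed that $\widetilde O(d\nu^2/\varepsilon^2+d/\varepsilon)$ labels always suffice on one distribution.

**Combinatorial Tools.** The star number coincides with the non-redundancy of the family of disagreement sets, maximized over centers. Lemma 10 is a version of the entropy bound that Brakensiek and Guruswami (2025) proved for non-redundancy using the method of Gilmer (2022); see also Lovett et al. (2026). We need a sparsifier that is chosen without seeing the labels, so we give a full proof. It uses random halving as in Talagrand (1990), and its guarantee resembles that of Chen and Dereziński (2021) for $\ell_1$ regression.

Li et al. (2022) use Ramsey's theorem to relate stars and thresholds. Lemma 4 is in the same spirit, but it controls every point of the domain. Our sampling of distributions follows Clarkson (1995) and Gärtner and Welzl (2001).

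## 3 Problem Definition and Notations

Let $\mathcal H$ be a class of at least two functions $\mathcal X\to\{0,1\}$. An instance consists of distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$. Their marginals are $P_i$, and $\eta_i(x)=\Pr_{D_i}[y=1\mid x]$. A query $(i,x)$ returns an independent $\mathrm{Bernoulli}(\eta_i(x))$ label. The labels are *shared* if all $\eta_i$ equal one function $\eta$. The unrestricted model has *separate* labels.

As in the algorithms of Rittler and Chaudhuri (2023) and Zhang and Zhou (2025), the marginals are known. We take them to be finitely supported, and no bound depends on the size of the support. On a countable domain, unlimited unlabeled data give such marginals to any accuracy in total variation.

A *classifier* is a function $f:\mathcal X\to[0,1]$ that predicts $1$ with probability $f(x)$. Write
$$L_i(f)=\mathbb E_{D_i}|f(x)-y|,\qquad \rho_i(f,f')=\mathbb E_{P_i}|f(x)-f'(x)|,$$
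and let $L=\max_iL_i$ and $\rho=\max_i\rho_i$. Then
$$|L_i(f)-L_i(f')|\le\rho_i(f,f')\le L_i(f)+L_i(f').\tag{1}$$

Let $h^*$ minimize $L$ over $\mathcal H$. The learner is given $\nu>0$ with $L(h^*)\le\nu$. With probability at least $1-\delta$, it must output $f$ with $L(f)\le L(h^*)+\varepsilon$. The least query budget that achieves this on all instances is $\Lambda^{\rm sep}_{\mathcal H}(k,\nu,\varepsilon,\delta)$. For instances with shared labels it is $\Lambda^{\rm sh}_{\mathcal H}\le\Lambda^{\rm sep}_{\mathcal H}$. Both are nondecreasing in $\nu$.

For $V\subseteq\mathcal H$, $\mathrm{DIS}(V)$ is the set of points on which two members of $V$ disagree. A *star* of size $m$ consists of points $x_1,\dots,x_m$ and hypotheses $h_0,\dots,h_m\in\mathcal H$ such that $h_j(x_l)\ne h_0(x_l)$ exactly when $j=l$. The *star number* $s$ is the largest size of a star, and it is at least the VC dimension. The notation $\widetilde O$ hides a fixed power of the logarithms of $k$, $s$ (or $d$), and the inverse accuracy and confidence parameters.

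## 4 Separate Labels

Our basic tool estimates the errors of all hypotheses on one distribution to relative accuracy, up to a common unknown shift.

**Lemma 1.** *Let $\mathcal H$ have star number $s$, let $k=1$, and let $\tau\in(0,1]$ and $\xi>0$. With $\widetilde O(s/\tau^2)$ labels one can compute $g\in\mathcal H$ and $\hat\Delta:\mathcal H\to\mathbb R$ such that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$L(g)\le3L(h)+\xi\qquad\text{and}\qquad\big|\hat\Delta(h)+L(g)-L(h)\big|\le\tau L(h)+\xi.$$

The shift $L(g)$ is expensive to estimate: accuracy $\varepsilon$ takes about $\nu/\varepsilon^2$ labels. Algorithm 1 does without it.

**Algorithm 1 (parameter $\tau$).**

1. Apply Lemma 1 to each $D_i$ with $\xi=\tau\nu$ and confidence $\delta/k$, obtaining $g_i$ and $\hat\Delta_i$.
2. Let $V=\{h\in\mathcal H:\hat\Delta_i(h)\le\min_{h'\in\mathcal H}\hat\Delta_i(h')+(1+3\tau)\nu\text{ for all }i\}$.
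3. Let $h_i$ minimize $\hat\Delta_i$ over $V$. Return $f=\frac1k\sum_ih_i$.

**Theorem 2.** *Let $\mathcal H$ have star number $s$.*

*(a) If $\varepsilon\ge(1-1/k+\gamma)\nu$ for some $\gamma\in(0,1]$, then $\Lambda^{\rm sep}_{\mathcal H}=\widetilde O(ks/\gamma^2)$.*

*(b) If $\varepsilon\le\nu$, then $\Lambda^{\rm sep}_{\mathcal H}=\widetilde O(ks\nu^2/\varepsilon^2+k\nu/\varepsilon^2)$.*

The proofs are in Appendix A. For (a), every member of $V$ loses at most about $\nu$ against $h^*$ on each $D_i$, while $h_i$ loses almost nothing on $D_i$. Theorem 6 shows that the resulting constant $1-1/k$ is optimal.

## 5 Shared Labels

With shared labels the shifts never have to be estimated. Suppose we have classifiers $f_1,\dots,f_k$ with $L_i(f_i)\le\mu$. Write $L_i^{\eta'}$ for the error under the marginal $P_i$ and a candidate label function $\eta'$. Define
$$K=\{f:\rho_i(f,f_i)\le2\mu\text{ for all }i\},\qquad E=\{\eta':L_i^{\eta'}(f_i)\le\mu\text{ for all }i\}.$$
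Both sets are known to the learner.

**Algorithm 2 (merging).** For $t=1,\dots,T$, let $w^t$ be the weights of Hedge on $[k]$, and do the following.

1. Find $f^t\in K$ with $\sum_iw_i^t\big(L_i^{\eta'}(f^t)-L_i^{\eta'}(f_i)\big)\le0$ for all $\eta'\in E$.
2. For each $i$, draw $x$ with probability proportional to $P_i(x)|f^t(x)-f_i(x)|$, and query its label $y$. Set
$$u_i^t=\rho_i(f^t,f_i)\cdot\mathrm{sign}\big(f^t(x)-f_i(x)\big)\cdot(1-2y).$$
If $\rho_i(f^t,f_i)=0$, set $u_i^t=0$.
3. Give the gain vector $u^t$ to Hedge.

Return $\frac1T\sum_tf^t$.

**Theorem 3.** *For every class $\mathcal H$,*
$$\Lambda^{\rm sh}_{\mathcal H}(k,\nu,\varepsilon,\delta)\le k\,\Lambda^{\rm sh}_{\mathcal H}\Big(1,\nu,\frac\varepsilon2,\frac\delta{2k}\Big)+O\Big(k\Big(1+\frac{\nu^2}{\varepsilon^2}\Big)\ln\frac{2k}\delta\Big).$$
*The learner in fact guarantees $L_i(f)\le\min_{h\in\mathcal H}L_i(h)+\varepsilon$ for every $i$. For star number $s$, the bound is $\widetilde O(ks(1+\nu^2/\varepsilon^2))$.*

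The proof is in Appendix B. The main point is that step 1 is feasible inside $K$, which keeps the gains of order $\mu$.

Combined with the bound of Hanneke (2025), Theorem 3 gives $\widetilde O(kd(\nu^2/\varepsilon^2+1/\varepsilon))$ labels for every VC class. So with shared labels, no VC class has a lower bound of order $k\nu/\varepsilon^2$ as $\nu\to0$ and $\varepsilon/\nu\to0$.

## 6 Label Complexity Polylogarithmic in $k$

A learner with $o(k)$ labels must succeed on distributions that it never queries. The following structural fact makes this possible. Call a sequence of distinct hypotheses $h_1,\dots,h_m$ a *line* if $h_1(x),\dots,h_m(x)$ is monotone for every $x\in\mathcal X$. The direction may depend on $x$.

**Lemma 4.** *For all $s$ and $m$ there is a number $N(s,m)$ such that, in a class with star number $s$, any $N(s,m)$ distinct hypotheses contain a line of length $m$.*

In a line of length three, the middle hypothesis errs only where one of the ends errs. Its error is therefore at most the sum of theirs. We deduce that all hypotheses with error at most $\nu$ on a small random sample of the distributions have error at most $2\nu$ on most of the others. There they lie within $3\nu$ of $h^*$. With shared labels they also lie within $2\nu$ of $\eta$.

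Let $\lambda=3$ for separate labels and $\lambda=2$ for shared labels. Put $N=N(s,3)$ and $\mathrm{rad}_i(f,W)=\max_{h\in W}\rho_i(f,h)$.

**Algorithm 3 (parameter $\gamma$).**

*Stage one.* Start with $V=\mathcal H$. Call $i$ *unsettled* if the $\rho_i$-diameter of $V$ exceeds $20\nu$. Repeat the following at most $\lceil\log_4(4k/\delta)\rceil$ times, while unsettled indices remain.

1. Draw $4N$ unsettled indices independently and uniformly.
2. For each drawn $i$, obtain $g_i$ from Lemma 1 with $\tau=1$ and $\xi=\nu$. Delete from $V$ every $h$ with $\rho_i(h,g_i)>5\nu$.

*Stage two.* Let $\ell_i(h)=\Pr_{D_i}[x\in\mathrm{DIS}(V),\ h(x)\ne y]$. For $t=1,\dots,T$, let $w^t$ be the weights of Hedge, and do the following.

1. Draw a sample $S_t$ of $\lceil84N/\gamma\rceil$ indices from $w^t$. For each $i\in S_t$, obtain an estimate $\hat\ell_i$ of $\ell_i$ that is accurate to $\gamma\nu/12$ on all of $V$.
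2. Let $W_t=\{h\in V:\hat\ell_i(h)\le(1+\gamma/12)\nu\text{ for all }i\in S_t\}$.
3. Let $f^t$ minimize $\sum_iw_i^t\,\mathrm{rad}_i(f,W_t)$, subject to $\mathrm{rad}_i(f,V)\le21\nu$ for all $i$.
4. Give Hedge the gains $u_i^t=\mathrm{rad}_i(f^t,W_t)$. Computing them needs no further labels.

Return $\frac1T\sum_tf^t$.

**Theorem 5.** *Let $\mathcal H$ have star number $s<\infty$, and let $\gamma\in(0,1]$. In either model, if $\varepsilon\ge(\lambda+\gamma)\nu$, then the label complexity is at most $C(s,\gamma)\cdot\mathrm{polylog}(k/(\varepsilon\delta))$, where $C(s,\gamma)$ depends only on $s$ and $\gamma$.*

Lemma 4 and Theorem 5 are proved in Appendix C.

## 7 Lower Bounds

The bounds in this section apply to all learners, including improper and randomized ones. They are proved in Appendix D.

### 7.1 The Transition in $\nu$

**Theorem 6.** *Let $\mathcal H$ be an infinite class with finite star number. Let $2\le m\le k$, $\nu\le1/4$, $\varepsilon<(1-1/m)\nu$ and $\delta\le1/(4m)$. Then*
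$$\Lambda^{\rm sep}_{\mathcal H}\ge\frac{k\nu}{576\,m^2\varepsilon^2}.$$

Take $m=k$ and compare with Theorem 2. For fixed $k$, $\delta\le1/(4k)$ and ratio $\varepsilon/\nu$, the label complexity is $\widetilde\Theta(1/\nu)$ when the ratio is below $1-1/k$. It is $\mathrm{polylog}(1/\nu)$ when the ratio is above.

For $m=2$ the proof needs only two hypotheses that agree at one point and disagree at another. This proves the conjecture of Zhang and Zhou for separate labels.

### 7.2 The Transition in $k$

**Theorem 7.** *Let $\gamma\in(0,1]$ and $m=\lceil24/\gamma\rceil$. There is a class with star number at most $4m$ that has the following property in both models. For all $k$, $\nu\le1/m$, $\varepsilon\le(\lambda-\gamma)\nu$ and $\delta\le1/4$, its label complexity is at least $(k-m)/16$.*

The class does not depend on $k$. Hence the constants $3$ and $2$ in Theorem 5 are optimal.

### 7.3 Direct-Sum Lower Bounds

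**Theorem 8.** *Let $k\ge2$ and $\delta\le1/16$.*

*(a) Suppose $\nu\le1/s$ and $\nu+\varepsilon\le s\nu/(32\ln(2ks))$. Then some class with star number at most $s$ and VC dimension at most $\log_2(ks)$ has*
$$\Lambda^{\rm sh}_{\mathcal H}\ge\frac{ks\nu}{512(\nu+\varepsilon)\ln(2ks)}.$$

*(b) Suppose $\nu\le1/4$ and $\varepsilon\le\nu/16$. For every $d\ge1$, some class whose VC dimension and star number both equal $d$ has*
$$\Lambda^{\rm sh}_{\mathcal H}=\Omega\big(k\min\{d\nu^2,\nu\}/\varepsilon^2\big).$$

By (b), the leading term $kd\nu^2/\varepsilon^2$ obtained in Section 5 is optimal, up to logarithmic factors, for $\nu\le1/d$.

## 8 Minimax Rates in the Distribution-free Setting

Let $\Lambda_s^{\rm sep}$ and $\Lambda_s^{\rm sh}$ be the suprema of the label complexities over classes with star number at most $s$. Put
$$\Phi=s\Big(1+\frac{k\nu}\varepsilon+\frac{k\nu^2}{\varepsilon^2}\Big).$$

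**Theorem 9.** *Let $k,s\ge2$, $\nu\le1/(2s)$, $\varepsilon\le1/8$ and $\delta\le1/16$.*

*(a) If $\nu+\varepsilon\le s\nu/(32\ln(2ks))$, then $\Lambda_s^{\rm sh}=\widetilde\Theta(\Phi)$. If in addition $\varepsilon\ge(1+\gamma)\nu$ for a fixed $\gamma>0$, then $\Lambda_s^{\rm sep}=\widetilde\Theta(\Phi)$.*

*(b) If $\varepsilon<(1-1/m)\nu$ and $\delta\le1/(4m)$ for a fixed $m\in\{2,\dots,k\}$, then $\Lambda_s^{\rm sep}=\widetilde\Theta(k\nu/\varepsilon^2)$.*

*(c) If $\varepsilon\ge Cs\nu\ln(2k)$, where $C$ is an absolute constant, then both quantities are $\widetilde\Theta(s)$.*

The proof is in Appendix E. In particular, the noiseless rate $\widetilde\Theta(s)$ holds exactly when $\varepsilon/\nu\gtrsim\min\{k,s\}$, up to logarithmic factors.

## 9 Conclusion

Active MDL has two phase transitions, and their locations depend on whether the labels are shared. Several questions remain open.

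Our constant $C(s,\gamma)$ is a hypergraph Ramsey number, while Theorem 8(a) shows only that it must be exponential in $s$. The second threshold is sharp over all classes with finite star number, but a particular class may have a smaller one. Theorem 9 does not cover $\nu>1/(2s)$, the ratios closest to $1$, or a polylogarithmic window around $\varepsilon=s\nu$. Finally, our algorithms use known marginals and randomized predictions, and we do not bound their running time or their need for unlabeled data.

## Appendix A. Deferred Materials for Section 4

### A.1 Auxiliary Lemmas

Call a family $\mathcal A$ of subsets of $[n]$ *$s$-thin* if it has no $s+1$ members each of which contains an element missing from the other $s$. Intersecting all members with a fixed set preserves this property.

The unions of members of an $s$-thin family cannot shatter $s+1$ elements, because a union that cuts out a singleton has a member that does so. By Sauer's lemma there are at most $(n+1)^s$ unions. Below, $\mathsf H$ is entropy in nats.

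**Lemma 10.** *Let $A$ be a random member of an $s$-thin family, with $\Pr[t\in A]\le p\le1$ for all $t$. Then $\mathsf H(A)\le9ps\ln^2(en/p)$.*

*Proof.* Let $\phi$ be the binary entropy function. Put $r_t=\Pr[t\in A\mid A\cap[t-1]]$ and $v_t=\mathbb E[r_t(1-r_t)]$. Let $U$ be the union of $q=\lceil1/(4p)\rceil$ independent copies of $A$, and let $r_t^1,\dots,r_t^q$ be the corresponding copies of $r_t$.

Given the first $t-1$ coordinates of all copies, $t\notin U$ with probability $\pi_t=\prod_j(1-r_t^j)$. We have $\phi(\pi)\ge2\pi(1-\pi)$ and $1-\pi_t\ge\sum_jr_t^j\prod_{l\ne j}(1-r_t^l)$. Therefore
$$\mathbb E\phi(\pi_t)\ge2q\,v_t\big(\mathbb E(1-r_t)^2\big)^{q-1}\ge2q\,v_t\big(1-2p(q-1)\big)\ge q\,v_t.$$
Conditioning reduces entropy, so the chain rule gives $q\sum_tv_t\le\mathsf H(U)\le s\ln(n+1)$. Hence $\sum_tv_t\le4ps\ln(n+1)$.

For $r\in[0,1]$, let $z=\min(r,1-r)\le2r(1-r)$. By concavity, $\phi(r)\le z\ln(e/z)\le p/n+z\ln(n/p)$. It follows that
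$$\mathsf H(A)=\sum_t\mathbb E\phi(r_t)\le p+8ps\ln(n+1)\ln(n/p)\le9ps\ln^2(en/p).\qquad\blacksquare$$

For a weight vector $a$, write $a(A)=\sum_{t\in A}a_t$.

**Lemma 11.** *Let $\mathcal A$ be $s$-thin, let $a\in[0,\infty)^n$, and let $\kappa,\beta\in(0,1)$. Put $Q=72s\kappa^{-2}\ln^3(en/\beta)$. There is a set $Y\subseteq[n]$ that omits at most $2Q$ elements such that, for uniform $\sigma\in\{\pm1\}^n$,*
$$\mathbb E\max_{A\in\mathcal A}\Big(\sum_{t\in A\cap Y}a_t\sigma_t-2\kappa\,a(A)\Big)\le2\beta\|a\|_1.$$

*Proof.* Consider any joint law of $(\sigma,A)$ in which $\sigma$ is uniform and $A\in\mathcal A$. Put $p_t=\Pr[t\in A]$ and $c_t=\mathbb E[\sigma_t\mathbf 1_{t\in A}]$. We first show that
$$\sum_{t:\,p_t\ge\beta}(c_t/p_t)^2\le72s\ln^3(en/\beta).\tag{2}$$

For $p=2^{-j}\in[\beta,1]$, let $J=\{t:p/2<p_t\le p\}$, $B=A\cap J$ and $m_t=\mathbb E[\sigma_t\mid B]$. For $t\in J$, Cauchy–Schwarz gives $c_t^2\le p_t\,\mathbb Em_t^2$. By Pinsker's inequality and the independence of the $\sigma_t$,
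$$\tfrac12\sum_t\mathbb Em_t^2\le\sum_tI(\sigma_t;B)\le I(\sigma;B)\le\mathsf H(B).$$
Lemma 10 then gives $\sum_{t\in J}(c_t/p_t)^2\le4\mathsf H(B)/p\le36s\ln^2(en/\beta)$. There are at most $2\ln(e/\beta)$ values of $p$, so (2) follows.

Now consider a game. One player picks $u\in[0,1]^n$ with $\sum_t(1-u_t)\le Q$. The other picks a joint law as above and receives $\sum_ta_t(u_tc_t-\kappa p_t)$. Both strategy sets are polytopes, and the payoff is affine in each argument.

Against a given law, set $u_t=0$ if $p_t\ge\beta$ and $c_t>\kappa p_t$, and set $u_t=1$ otherwise. This choice is feasible by (2). Since $c_t\le p_t$, its payoff is at most $\beta\|a\|_1$. By the minimax theorem, some feasible $u$ satisfies
$$F(u):=\mathbb E\max_{A\in\mathcal A}\sum_{t\in A}a_t(u_t\sigma_t-\kappa)\le\beta\|a\|_1.$$

The set $Y=\{t:u_t\ge1/2\}$ omits at most $2Q$ elements. The function $F$ is convex and even in each coordinate, so it is nondecreasing in each $u_t\ge0$. Thus $F(\frac12\mathbf 1_Y)\le F(u)$, which is the claim. $\blacksquare$

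**Lemma 12.** *Let $k=1$, $g\in\mathcal H$ and $\tau,\xi\in(0,1]$. With $\widetilde O(s/\tau^2)$ labels one can compute $\hat\Delta$ such that, with probability at least $1-\delta$,*
$$\big|\hat\Delta(h)+L(g)-L(h)\big|\le\tau\rho(h,g)+\xi\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Draw $n=O((s+\ln(1/\delta))/\xi^2)$ examples $(x_t,y_t)$, leaving their labels hidden. Let $A_h=\{t:h(x_t)\ne g(x_t)\}$. These sets form an $s$-thin family that contains $\emptyset$. Let $b_t=1$ if $g(x_t)=y_t$, and $b_t=-1$ otherwise.

By uniform convergence, with probability $1-\delta/2$ the following holds for all $h$. The average $\frac1n\sum_{t\in A_h}b_t$ is within $\xi/4$ of $L(h)-L(g)$, and $|A_h|/n$ is within $\xi/4$ of $\rho(h,g)$. Fix such a sample.

Put $R=\lceil\log_2n\rceil$, $\kappa=\tau/(4R)$, $\beta=\xi\delta/(96R)$ and $a^0\equiv1/n$. For $r=0,\dots,R-1$, take the set $Y$ given by Lemma 11 for $a^r$. Draw fresh signs $\sigma$, and let $a_t^{r+1}=a_t^r(1+\sigma_t\mathbf 1_{t\in Y})$. Then $\mathbb E\|a^r\|_1=1$ for all $r$.

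Let $v$ be one of the sign vectors $\mathbf 1$, $b$ and $-b$. The vector $(\sigma_tv_t)_t$ is uniform, so Lemma 11 gives, for all $h$,
$$\sum_{t\in A_h}(a_t^{r+1}-a_t^r)v_t\le2\kappa\,a^r(A_h)+Z_{r,v},$$
where $Z_{r,v}\ge0$ and $\mathbb EZ_{r,v}\le2\beta$. Let $Z=\sum_{r,v}Z_{r,v}$. By Markov's inequality, $\Pr[Z>\xi/4]\le\delta/4$.

Taking $v=\mathbf 1$ gives $a^r(A_h)\le e^{2\kappa R}(a^0(A_h)+Z)\le2(a^0(A_h)+Z)$. Taking $v=\pm b$ and summing over $r$ then gives
$$\Big|\sum_{t\in A_h}(a_t^R-a_t^0)b_t\Big|\le\tau|A_h|/n+2Z.$$
So $\hat\Delta(h)=\sum_{t\in A_h}a_t^Rb_t$ has the required accuracy whenever $Z\le\xi/4$.

Only the labels on the support of $a^R$ are needed. If $n_r$ is the size of the support of $a^r$, then $\mathbb En_{r+1}\le\mathbb En_r/2+Q$. Hence $\mathbb En_R\le1+2Q$. The construction of $a^R$ uses no labels, so we repeat it until $n_R\le2+4Q$. This conditions on an event of probability at least $1/2$, which at most doubles $\Pr[Z>\xi/4]$. Finally, $Q=\widetilde O(s/\tau^2)$. $\blacksquare$

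### A.2 Proof of Lemma 1

Assume $\xi\le1$, and let $L^*=\min_{h\in\mathcal H}L(h)$. Given $g$, apply Lemma 12 with parameters $(1/5,\xi/6)$, and let $g'$ minimize the resulting estimate. By (1),
$$L(g')\le L^*+\tfrac15\big(L(g')+L^*+2L(g)\big)+\xi/3.$$
That is, $L(g')\le\frac32L^*+\frac12L(g)+\frac5{12}\xi$. Starting from any hypothesis, $\lceil\log_2(6/\xi)\rceil$ such steps produce $g$ with $L(g)\le3L^*+\xi$.

Then $\rho(h,g)\le4L(h)+\xi$ for all $h$. A last application of Lemma 12, with parameters $(\tau/4,\xi/2)$, gives $\hat\Delta$. The failure probability $\delta$ is divided equally among the calls. $\blacksquare$

### A.3 Proof of Theorem 2

**(a)** Increase $\nu$ until $\varepsilon=(1-1/k+\gamma)\nu$, and run Algorithm 1 with $\tau=\gamma/10$. Put $\hat L_i=\hat\Delta_i+L_i(g_i)$. With probability $1-\delta$,
$$|\hat L_i(h)-L_i(h)|\le\tau(L_i(h)+\nu)\qquad\text{for all }i\text{ and }h.$$
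In particular, $\hat L_i\ge-\tau\nu$ and $\hat L_i(h^*)\le L_i(h^*)+2\tau\nu$. So $h^*\in V$.

It follows that $\hat L_i(h_i)\le\hat L_i(h^*)$. For $j\ne i$, membership in $V$ gives $\hat L_i(h_j)\le\hat L_i(h^*)+(1+3\tau)\nu$. Averaging over $j$,
$$(1-\tau)L_i(f)\le L_i(h^*)+(1-1/k)\nu+6\tau\nu.$$
This implies $L_i(f)\le3\nu$. Hence $L_i(f)\le L_i(h^*)+(1-1/k+9\tau)\nu\le L_i(h^*)+\varepsilon$.

**(b)** Run step 1 of Algorithm 1 with $\tau=\varepsilon/(10\nu)$ and $\delta/2$ in place of $\delta$. Then $L_i(g_i)\le4\nu$. By Bernstein's inequality, $O(\nu\varepsilon^{-2}\ln(2k/\delta))$ random labeled examples from each $D_i$ estimate every $L_i(g_i)$ to within $\tau\nu$, with probability $1-\delta/2$.

Every $L_i(h)$ is now known to within $\tau(L_i(h)+2\nu)$. Let $\hat h$ minimize the largest of its $k$ estimates. Then $(1-\tau)L(\hat h)\le L(h^*)+5\tau\nu$. So $L(\hat h)\le2\nu$, and $L(\hat h)\le L(h^*)+7\tau\nu\le L(h^*)+\varepsilon$. $\blacksquare$

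## Appendix B. Deferred Materials for Section 5

We use the standard guarantee of Hedge (Freund and Schapire, 1997). For any gains $u^1,\dots,u^T\in[-B,B]^k$, it produces distributions $w^t$ on $[k]$, each depending only on the earlier gains, such that
$$\max_i\frac1T\sum_tu_i^t\le\frac1T\sum_t\langle w^t,u^t\rangle+O\Big(B\sqrt{\frac{\ln k}T}\Big).\tag{3}$$

**Proof of Theorem 3.** Run an optimal single-distribution learner on each $D_i$. With probability $1-\delta/2$, its outputs satisfy
$$L_i(f_i)\le\min_{h\in\mathcal H}L_i(h)+\varepsilon/2\le\mu:=\nu+\varepsilon/2$$
for all $i$. In particular $\eta\in E$. Now run Algorithm 2.

*Step 1 is feasible.* Restrict all functions to the union of the supports, so that $K$ and $E$ are compact and convex. The difference
$$L_i^{\eta'}(f)-L_i^{\eta'}(f_i)=\sum_xP_i(x)\big(f(x)-f_i(x)\big)\big(1-2\eta'(x)\big)\tag{4}$$
is affine in $f$ and affine in $\eta'$.

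Fix $\eta'\in E$. Its Bayes classifier $f=\mathbf 1[\eta'\ge1/2]$ minimizes every $L_i^{\eta'}$ simultaneously. So $L_i^{\eta'}(f)\le L_i^{\eta'}(f_i)\le\mu$ for all $i$, and (1) gives $f\in K$. Thus for each $\eta'\in E$, some $f\in K$ makes the weighted sum in step 1 nonpositive. By the minimax theorem, a single $f^t\in K$ does so for all $\eta'\in E$.

*Accuracy.* We have $|u_i^t|\le2\mu$. By (4), the conditional mean of $u_i^t$ given the past is $L_i(f^t)-L_i(f_i)$. Since $\eta\in E$, the conditional mean of $\langle w^t,u^t\rangle$ is at most $0$.

Apply Azuma's inequality to these $k+1$ sequences and combine with (3). With probability $1-\delta/2$, the output $f$ satisfies
$$L_i(f)-L_i(f_i)\le O\Big(\mu\sqrt{\ln(2k/\delta)/T}\Big)\qquad\text{for all }i.$$
This is at most $\varepsilon/2$ for some $T=O(\mu^2\varepsilon^{-2}\ln(2k/\delta))$. Algorithm 2 makes at most $kT$ queries.

*The bound in terms of $s$.* On one distribution, apply Lemma 1 with $\tau=\varepsilon/(20(\nu+\varepsilon))$ and $\xi=\varepsilon/20$, and minimize $\hat\Delta$. The minimizer $\hat h$ satisfies $(1-\tau)L(\hat h)\le(1+\tau)L^*+2\xi$, so its excess error is at most $\varepsilon/2$. This uses $\widetilde O(s(1+\nu^2/\varepsilon^2))$ labels. $\blacksquare$

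## Appendix C. Deferred Materials for Section 6

### C.1 Proof of Lemma 4

Let $q=s+2$. In a set of $q$ distinct hypotheses, say that a member has a *private point* if it disagrees there with all the others. Some member has no private point. Otherwise, the private points of the first $q-1$ members would form a star of size $s+1$ centered at the last.

Order the given hypotheses arbitrarily. Color each $q$-subset by the position, within the subset, of its first member with no private point. By Ramsey's theorem for $q$-uniform hypergraphs, for large enough $N(s,m)$ there is a subsequence of length $m+2q(m+1)$ whose $q$-subsets all have the same color $a$.

For any $x$, the labels along this subsequence have the following property.

$(*)$ No entry has $q$ opposite entries before it and $q$ opposite entries after it.

Otherwise, take that entry, $a-1$ opposite entries before it, and $q-a$ after it. The $a$-th member of this subset has the private point $x$, which contradicts the color of the subset.

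Select $m$ members of the subsequence, leaving $2q$ unselected members before the first, after the last, and between consecutive ones. Suppose they do not form a line. Then at some $x$, three of them have labels $0,1,0$, up to exchanging the two labels.

These three members cut the subsequence into four stretches. In each stretch some label occurs at least $q$ times. Call these labels $v_0,\dots,v_3$, so that the pattern reads
$$v_0,\ 0,\ v_1,\ 1,\ v_2,\ 0,\ v_3.$$
Applying $(*)$ to the middle entry gives $v_0=v_1=1$ or $v_2=v_3=1$. Then the first or the last $0$ violates $(*)$. $\blacksquare$

### C.2 A Sampling Lemma

**Lemma 13.** *Let $\ell_i(h)=\sum_xc_i(x,h(x))$ with $c_i\ge0$, for $i\in[k]$, and let $r\ge0$. Draw $i_1,\dots,i_{n+1}$ independently from any distribution on $[k]$. With probability at least $1-N/(n+1)$, every $h\in\mathcal H$ with $\ell_{i_1}(h),\dots,\ell_{i_n}(h)\le r$ has $\ell_{i_{n+1}}(h)\le2r$.*

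*Proof.* Call position $t$ *exposed* if some $h_t$ has $\ell_{i_t}(h_t)>2r$ and $\ell_{i_u}(h_t)\le r$ for all $u\ne t$. The witnesses of different positions are distinct.

Suppose $N$ positions are exposed. By Lemma 4, three witnesses form a line $h_u,h_t,h_v$. Then $h_t(x)\in\{h_u(x),h_v(x)\}$ for every $x$, so
$$\ell_{i_t}(h_t)\le\ell_{i_t}(h_u)+\ell_{i_t}(h_v)\le2r,$$
a contradiction. So fewer than $N$ positions are exposed. By exchangeability, the last position is exposed with probability at most $N/(n+1)$. $\blacksquare$

### C.3 Proof of Theorem 5

Increase $\nu$ until $\varepsilon=(\lambda+\gamma)\nu$. Each $g_i$ and each $\hat\ell_i$ is computed at most once, with fresh randomness and failure probability $\delta/(4k)$. For the analysis, generate all $k$ of them at the start of their stage, and condition on their being accurate. Labels are spent only on those that the algorithm consults.

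**Stage one.** We have $L_i(g_i)\le4\nu$, so $\rho_i(h^*,g_i)\le5\nu$. Thus $h^*$ is never deleted.

Apply Lemma 13 to the functions $\rho_i(\cdot,g_i)$ with $r=5\nu$. An index is settled once $\rho_i(\cdot,g_i)\le10\nu$ on all of $V$. So each round divides the expected number of unsettled indices by at least $4$. With probability $1-\delta/4$, none remain at the end.

Fix $i$ and $g\in V$. Take a minimal collection of sets $\{x:h(x)\ne g(x)\}$, with $h\in V$, that covers $\mathrm{DIS}(V)$ on the support of $P_i$. By minimality the collection yields a star, so it has at most $s$ members. Therefore $P_i(\mathrm{DIS}(V))\le20s\nu$.

By uniform convergence, $\hat\ell_i$ can then be obtained from $O(s^2(s+\ln(k/\delta))/\gamma^2)$ labeled draws from $D_i$ conditioned on $\mathrm{DIS}(V)$.

**Stage two.** Put $r=(1+\gamma/6)\nu$. Accuracy of the estimates implies that $h^*\in W_t$, and that $\ell_i\le r$ on $W_t$ for every $i\in S_t$.

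Call $i\in[k]$ *controlled* in round $t$ if $\ell_i\le2r$ on $W_t$. By Lemma 13, the conditional expectation of the $w^t$-weight of the uncontrolled indices is at most $\gamma/84$.

We compare $f^t$ with a classifier $f^\circ$, which the learner need not know.

- With separate labels, let $f^\circ=h^*$. For $h\in V$ we have $\rho_i(f^\circ,h)\le\min\{20\nu,\ \nu+\ell_i(h)\}$.
- With shared labels, let $f^\circ=\eta$ on $\mathrm{DIS}(V)$ and $f^\circ=h^*$ elsewhere. For $h\in V$ we have $\rho_i(f^\circ,h)=\ell_i(h)\le\ell_i(h^*)+20\nu\le21\nu$.

In both cases $f^\circ$ is feasible in step 3, and $\mathrm{rad}_i(f^\circ,W_t)\le\lambda r$ for every controlled $i$. By the optimality of $f^t$,
$$\mathbb E\big[\langle w^t,u^t\rangle\mid\text{past}\big]\le\lambda r+21\nu\cdot\frac\gamma{84}\le\Big(\lambda+\frac{3\gamma}4\Big)\nu.$$

The gains lie in $[0,21\nu]$. By (3) and Azuma's inequality, some $T=O(\gamma^{-2}\ln(2k/\delta))$ ensures that, with probability $1-\delta/4$, we have $\frac1T\sum_tu_i^t\le(\lambda+\gamma)\nu$ for every $i$. Since $h^*\in W_t$ for all $t$, the output satisfies
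$$\rho_i(f,h^*)\le\frac1T\sum_t\rho_i(f^t,h^*)\le\frac1T\sum_tu_i^t\le\varepsilon.$$
By (1), $L(f)\le L(h^*)+\varepsilon$. The total failure probability is at most $\delta$, and the number of labels is $\widetilde O(Ns^3/\gamma^5)$. $\blacksquare$

## Appendix D. Deferred Materials for Section 7

### D.1 Auxiliary Lemmas

Call $f$ *bad* for an instance if $L(f)>\nu+\varepsilon$, and *good* otherwise. If the optimal error is at most $\nu$, then a bad output is a failure.

**Lemma 14.** *Consider a null instance and $M$ alternatives, all with the same marginals. Suppose that alternative $j$ differs from the null only on a set $\mathcal Q_j$ of queries, and that these sets are disjoint. Let $\beta=1$, or let $\beta$ bound the divergence $\mathrm{KL}(\text{null}\,\|\,\text{alternative})$ of any single answer.*

*Suppose a learner makes at most $n$ queries, and that under the null its output is bad for an expected fraction $\varphi$ of the alternatives. Then its probability of a bad output, averaged over the alternatives, is at least $\varphi-\sqrt{\beta n/M}$.*

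*Proof.* Let $n_j$ be the expected number of queries in $\mathcal Q_j$ under the null, so that $\sum_jn_j\le n$. The total variation distance between the transcripts under the null and under alternative $j$ is at most $\sqrt{\beta n_j}$. For $\beta=1$, a coupling bounds it by $\min(1,n_j)$. Otherwise, use the chain rule and Pinsker's inequality. Average over $j$ and apply Jensen's inequality. $\blacksquare$

Suppose that all alternatives have optimal error at most $\nu$, and that every classifier is bad for at least a fraction $\varphi$ of them. Then achieving $\delta\le\varphi/2$ requires
$$n\ge\varphi^2M/(4\beta).\tag{5}$$

Let $z$ be a point of mass $w\ge1/2$ with a given base label, and let $a\le1/4$. To *put noise $a$ on $z$* is to flip its label with probability $a/w\le1/2$. Every classifier then has error at least $a$ at $z$, and predicting the base label gives exactly $a$. For noise levels $a\le a'$, the bound $\mathrm{KL}\le\chi^2$ shows that one answer has divergence at most
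$$4(a'-a)^2/a'.\tag{6}$$

In the constructions below, unspecified labels are $0$.

### D.2 Proof of Theorem 6

By Lemma 4, $\mathcal H$ contains a line $h_0,\dots,h_m$. Choose $x_j$ with $h_{j-1}(x_j)\ne h_j(x_j)$. After renaming the labels at each point, $h_l(x_j)=\mathbf 1[l\ge j]$. Let $z=x_1$, where $h_1,\dots,h_m$ all predict $1$. Put $a=\min(\nu,3\varepsilon)$, so that $(1-1/m)a>\varepsilon$.

A distribution of *type* $j\in[m]$ has

- mass $a$ on $x_j$ with label $1$, if $j\ge2$;
- mass $a$ on $x_{j+1}$ with label $0$, if $j<m$;
- the remaining mass on $z$, with base label $1$.

Give each of the $k$ distributions a type, using every type at least $\lfloor k/m\rfloor\ge k/(2m)$ times. In the null, every distribution has noise $\nu-a$ on $z$. In alternative $i$, the noise of $D_i$ is raised to $\nu$.

Away from $z$, the error of $h_l$ on type $j$ is $a\mathbf 1[l\ne j]$. So if $D_i$ has type $j$, then $L(h_j)=\nu$ in alternative $i$.

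For a classifier $f$, put $e_1=1$, $e_{m+1}=0$, and $e_j=f(x_j)$ for $2\le j\le m$. Away from $z$, its error on type $j$ is $a(1-e_j+e_{j+1})$. These errors sum to $a(m-1)$, so one of them exceeds $\varepsilon$. Then $f$ is bad for every alternative of that type.

Apply (5) with $M=k$ and $\varphi=1/(2m)$. By (6) we may take $\beta=36\varepsilon^2/\nu$, which gives the stated bound. $\blacksquare$

### D.3 Proof of Theorem 7

**The class.** The domain consists of a point $z_0$ and points $o_c,x_{c,j},x'_{c,j},z_{c,j}$, for $c\in[m]$ and $j\ge1$. For $c\in[m]$ and $l\ge1$, the hypothesis $h_{c,l}$ equals $1$ exactly on
$$\{o_c\}\cup\{x_{c,j}:j\le l\}\cup\{x'_{c,j}:j\ge l\}.$$

Write $x\preceq x'$ if $h(x)\le h(x')$ for all $h$. Two comparable points of a star cannot have the same label under its center, so a chain contributes at most two points to a star. The points on which the class is not constant are covered by $2m$ chains. Hence the star number is at most $4m$.

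**The marginals.** We may assume $k>m$. Let $J=\lfloor(k-1)/m\rfloor$, so that $mJ\ge k-m$.

For $(c,j)\in[m]\times[J]$, the distribution $D_{c,j}$ has mass $\nu$ on each of $x_{c,j}$ and $x'_{c,j}$. With separate labels it also has mass $\nu$ on $o_c$. Its remaining mass is on $z_{c,j}$.

The other $k-mJ\ge1$ distributions are copies of one distribution $D_0$. For each $c$, it has mass $\nu/3$ on $o_c$, and mass $\nu/(3J)$ on each $x_{c,j}$ and $x'_{c,j}$ with $j\le J$. Its remaining mass is on $z_0$.

**The labels.** In the null all labels are $0$, except that with separate labels $D_{c,j}$ gives $o_c$ the label $1$. In alternative $(c,j)$, the points $x_{c,j}$ and $x'_{c,j}$ get label $1$, and $z_{c,j}$ gets noise $\nu$. With separate labels these changes apply only to $D_{c,j}$. With shared labels they apply to all distributions. The sets of changed queries are disjoint.

In alternative $(c,j)$ we have $L(h_{c,j})=\nu$, by the following cases.

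- On $D_{c,j}$, it errs only on the noise.
- On $D_{c,j'}$ with $j'\ne j$, it errs on exactly one of $x_{c,j'}$ and $x'_{c,j'}$.
- On $D_{c',j'}$ with $c'\ne c$, it can err only on $o_{c'}$.
- On $D_0$, it errs only on points with index $c$, whose total mass is $\nu$.

**Every classifier is bad for half of the alternatives.** Let $F_{c,j}=f(o_c)+f(x_{c,j})+f(x'_{c,j})$, and let $\bar F$ be the average of these numbers over $[m]\times[J]$.

In alternative $(c,j)$, the error of $f$ on $D_{c,j}$ is at least $\nu+(\lambda-F_{c,j})\nu$. So $f$ can be good there only if $F_{c,j}\ge\gamma$.

In every alternative, the error of $f$ on $D_0$ is at least $m\nu\bar F/3$ with separate labels, and at least $m\nu\bar F/3-\nu$ with shared labels. If $f$ is good for some alternative, this error is at most $(1+\lambda)\nu$. In both models we get $\bar F\le12/m\le\gamma/2$.

By Markov's inequality, $f$ is good for at most half of the alternatives. Apply (5) with $\varphi=1/2$, $\beta=1$ and $M=mJ$. $\blacksquare$

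### D.4 Proof of Theorem 8(a)

Put
$$t=\lfloor\varepsilon/\nu\rfloor+2,\qquad\theta=\Big\lfloor\frac s{8t\ln(2ks)}\Big\rfloor,\qquad m=t\theta.$$
Then $\nu+\varepsilon<t\nu\le2(\nu+\varepsilon)$. The assumptions give $m\nu\le1$, $\theta\ge2$, and $\theta\ge s\nu/(32(\nu+\varepsilon)\ln(2ks))$.

Take disjoint sets $X_1,\dots,X_k$ of size $m$, and one further point $z$. The marginal $P_i$ has mass $\nu$ on each point of $X_i$ and the rest on $z$. Split $X_i$ into $\theta$ blocks $B_{i,u}$ of size $t$.

The hypothesis $h_{i,u}$ equals $1$ on $B_{i,u}$ and on one uniformly random point of each $X_j$ with $j\ne i$. It equals $0$ elsewhere. All random choices are independent. The class has $k\theta\le ks$ members, which bounds its VC dimension.

**The star number.** Let $q=\lfloor2m\ln(2k^2m^2)\rfloor+1$, so that $q\ge2m+2$. A star of size $2q-1$ has $q$ points with a common center label $b$, and none of them is $z$. Each of the $q$ corresponding hypotheses equals $b$ on the other $q-1$ points. At least $q-1-m\ge q/2$ of those points lie outside its own set $X_i$.

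Fix $b$, the points, and the indices of the hypotheses. For one hypothesis, this event has probability at most $e^{-q/(2m)}$ if $b=0$, and at most $m^{-q/2}\le e^{-q/(2m)}$ if $b=1$. The hypotheses are independent, and there are at most $(2k^2m^2)^q$ choices. So such a star exists with probability at most
$$(2k^2m^2)^q\,e^{-q^2/(2m)}<1.$$
Fix a class with no such star. Its star number is at most $2q-2\le8m\ln(2km)\le s$.

**The instances.** In the null all labels are $0$. In alternative $(i,u)$, the labels on $B_{i,u}$ are $1$. The labels are shared, and $L(h_{i,u})=\nu$.

Two alternatives with the same $i$ differ on a set of $P_i$-mass $2t\nu>2(\nu+\varepsilon)$, so no classifier is good for both. Since $\theta\ge2$, every classifier is bad for at least half of the alternatives. By (5) with $\beta=1$, we get $n\ge k\theta/16$. $\blacksquare$

### D.5 Proof of Theorem 8(b)

The domain is $([k]\times[d])\cup\{z_1,\dots,z_k\}$. For $v\in\{0,1\}^d$, let $h_v(i,l)=v_l$ and $h_v(z_i)=0$. The VC dimension and the star number both equal $d$. The marginal $P_i$ has mass $\nu/d$ on each point $(i,l)$ and the rest on $z_i$. The supports are disjoint, so the labels below can be taken to be shared.

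Put $\tau=4\varepsilon/\nu\le1/4$, and draw $v^1,\dots,v^k\in\{0,1\}^d$ independently and uniformly. The label of $(i,l)$ equals $v_l^i$ with probability $1/2+\tau$. In the null, each $z_i$ has noise $(1/2-\tau)\nu$. In alternative $i$, the noise on $z_i$ is $(1/2+\tau)\nu$.

Let $e_i(f)=\frac1d\sum_l|f(i,l)-v_l^i|$. Away from $z_i$, the error of $f$ on $D_i$ is $(1/2-\tau+2\tau e_i(f))\nu$. So in alternative $i$ we have $L(h_{v^i})=\nu$, and $f$ is bad whenever $e_i(f)>1/8$.

Suppose $n\le kd/(44\tau^2)$, since otherwise the bound already holds. We apply Assouad's argument under the null. Flipping $v_l^i$ changes one answer at $(i,l)$ by a divergence of at most $22\tau^2$. Let $n_{i,l}$ be the expected number of queries at $(i,l)$. Pinsker's and Jensen's inequalities give
$$\mathbb E|f(i,l)-v_l^i|\ge\tfrac12\Big(1-\sqrt{11\tau^2n_{i,l}}\Big).$$
Averaging over $(i,l)$ yields $\frac1k\sum_i\mathbb Ee_i(f)\ge1/4$. Since $e_i\le1$, the expected fraction of indices with $e_i(f)>1/8$ is at least $1/8$.

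Apply Lemma 14 for each $(v^1,\dots,v^k)$ and average. By (6) we may take $\beta=512\varepsilon^2/\nu$. We obtain $\delta\ge1/8-\sqrt{\beta n/k}$, and hence $n\ge2^{-17}k\nu/\varepsilon^2$. $\blacksquare$

## Appendix E. Deferred Materials for Section 8

We prove Theorem 9.

**Lower bounds.** The bound $\Omega(s)$ always holds. Take all functions on $s$ points, uniform marginals, and a uniformly random noiseless target. After at most $s/2$ queries the expected error is at least $1/4$. So the error exceeds $1/8$ with probability at least $1/7$.

For the other terms of $\Phi$ in (a), use Theorem 8(b) with $d=s$ when $\varepsilon\le\nu/16$, and Theorem 8(a) otherwise. For (b), apply Theorem 6 to thresholds on the integers, which have star number $2$.

**Upper bound in (b).** This is Theorem 2(b), since $s\nu\le1$.

**Upper bounds in (a).** For $\varepsilon<10\nu$, use Theorems 2(a) and 3.

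For $\varepsilon\ge10\nu$, we may assume $\nu\ge\varepsilon/(10k)$, since raising $\nu$ to this value changes $\Phi$ by at most a constant factor. Split $[k]$ into $O(1+k\nu/\varepsilon)$ groups of size at most $b=\lfloor\varepsilon/(10\nu)\rfloor$.

For each group $G$, apply Lemma 1 with $\tau=1$ and $\xi=\nu$ to the uniform mixture of its distributions. Let $\rho_G$ be the distance under that mixture. We obtain $g_G$ with $\rho_G(g_G,h^*)\le5\nu$.

Output any $h\in\mathcal H$ with $\rho_G(h,g_G)\le5\nu$ for all $G$; the hypothesis $h^*$ is one such choice. For $i\in G$,
$$\rho_i(h,h^*)\le b\,\rho_G(h,h^*)\le10b\nu\le\varepsilon.$$
The number of labels is $\widetilde O(s(1+k\nu/\varepsilon))$.

**Upper bound in (c).** We adapt the algorithm of Cohn et al. (1994). As in the reliable learner of Zhang and Zhou (2025), we use a sample small enough to be noiseless with constant probability.

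Let $n=\lceil12s/\varepsilon\rceil$ and $T=\lceil\log_4(10k)\rceil$, and start with $V=\mathcal H$. In each of at most $T$ rounds, let $G=\{i:P_i(\mathrm{DIS}(V))>\varepsilon/3\}$, and stop if $G$ is empty. Otherwise draw $n$ points in turn from the uniform mixture over $G$. Query a point only if it lies in the current $\mathrm{DIS}(V)$, and remove from $V$ the hypotheses that contradict the answer. At the end, output any member of $V$.

Suppose first that all labels come from $h^*$. Among $t$ draws, at most $s$ lie in the disagreement region left by the other $t-1$, because such points form a star centered at $h^*$. By exchangeability, the expected mass of $\mathrm{DIS}(V)$ after $t-1$ draws of a round is at most $s/t$.

So each round divides the expected size of $G$ by at least $4$, and makes at most $s(1+\ln n)$ queries in expectation. With probability at least $8/10$, the run ends with $G=\emptyset$ after at most $10Ts(1+\ln n)$ queries. We abort any run that exceeds this budget.

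The true run can be coupled to agree with this one except with probability $Tn\nu$, which is at most $1/10$ when $C$ is large enough. Thus, with probability at least $7/10$, the output $h$ satisfies $\rho(h,h^*)\le\varepsilon/3$.

Repeat the procedure $O(\ln(1/\delta))$ times. With probability $1-\delta$, more than half of the runs succeed. Return an output that is within $2\varepsilon/3$, in the distance $\rho$, of the outputs of more than half of the runs. Every successful output qualifies, and every qualifying output is within $\varepsilon$ of $h^*$. By (1), its excess error is at most $\varepsilon$. $\blacksquare$
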